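# Which Risk Measures Can a Misspecified Parametric Likelihood Estimate? Distortion Measures, Tail Measures and Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected Shortfall (ES) cannot be estimated alone by minimizing a loss function, but it can be once Value-at-Risk (VaR) is added as a second parameter. We ask whether extra parameters can do the same for maximum likelihood. We consider all regular parametric families of positive continuous densities on the line, of any finite dimension, and classify within three large classes the risk measures that they estimate consistently under misspecification. Among signed weighted averages of quantiles, these are exactly the multiples of the mean and the combinations of VaR and ES-minus-mean at one level. ES-minus-mean forces the family to be asymmetric Laplace. A family that is consistent for VaR is locally consistent for no further monotone functional, which rules out differentiable monotone tail measures whose sensitivity ends at VaR. An optimized certainty equivalent can be estimated, under a moment condition, if and only if its utility function is an exponential polynomial. Finally, for smooth dynamic models in which ES and VaR can vary separately, every regular likelihood has a local asymptotic bias under some process for which both risk measures are correctly specified. This remains true when returns are known to have mean zero.

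**Keywords:** Quasi-maximum likelihood, elicitability, misspecification, tail risk, asymmetric Laplace distribution.

**J.E.L. codes:** C13, C22, C58, G32.

## 1 Introduction

Bank capital for market risk is now tied to Expected Shortfall, and the distribution of the underlying returns is never known. For a return $Y$ with a continuous, strictly increasing distribution function $F$ and mean $\mu(F)$, the two standard risk measures at level $\alpha\in(0,1)$ are

$$
\mathrm{VaR}_\alpha(F)=F^{-1}(\alpha),\qquad \mathrm{ES}_\alpha(F)=\mathbb E_F[Y\mid Y\le \mathrm{VaR}_\alpha(F)].
$$

No loss function has ES as its minimizer (Gneiting, 2011), but some have the pair (VaR, ES) as their minimizer (Fissler and Ziegel, 2016). Patton, Ziegel and Chen (2019) use one of them, the FZ0 loss, to estimate dynamic models without specifying a density. They present this as a trade: the estimator is protected from a wrong density and is less efficient than maximum likelihood with the right one.

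For some functionals a likelihood provides the same protection. The Gaussian likelihood estimates the mean and variance of non-Gaussian data, and the asymmetric Laplace likelihood estimates a quantile of non-Laplace data. Such *quasi-likelihoods* were characterized for the mean by Gourieroux, Monfort and Trognon (1984) and for quantiles by Komunjer (2005). Patton, Ziegel and Chen draw attention to a close link, found by Taylor (2019), between the Fissler–Ziegel losses and the asymmetric Laplace density. This suggests that ES might have a quasi-likelihood too, perhaps after adding some shape parameters. More generally, which risk measures have one?

We give four answers. The first three concern *regular* models: smooth, identified families of positive continuous densities on $\mathbb R$, with any finite number of parameters.

First, we classify all weighted averages of quantiles, with weights of either sign (Theorem 1). Those that a given model estimates consistently form one of the spaces

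$$
\{0\},\qquad \operatorname{span}\{\mu\},\qquad \operatorname{span}\{\mathrm{VaR}_\alpha\},\qquad \operatorname{span}\{\mathrm{VaR}_\alpha,\ \mathrm{ES}_\alpha-\mu\}.
$$

The last occurs only for asymmetric Laplace densities. Thus the mean and single quantiles are the only distortion risk measures with a regular quasi-likelihood, and no added parameters can turn Taylor's density into one for ES itself.

Second, consistency for VaR excludes consistency for other monotone functionals, in a local sense made precise in Theorem 2. Any such model can be slightly misspecified so that it gets VaR exactly right and understates the probability of falling below every other threshold in a given bounded range. This also excludes tail measures, such as tail expectiles, that are not averages of quantiles.

Third, we classify optimized certainty equivalents (Theorem 3). Like ES, each can be elicited with one auxiliary parameter. Under a moment condition on the model, one has a regular quasi-likelihood if and only if its utility function is an exponential polynomial. The obstruction therefore also affects smooth risk measures.

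Fourth, we treat smooth dynamic models in which ES and VaR can vary separately (Theorem 4). However such a model is completed to a regular conditional density, maximum likelihood has a local asymptotic bias under some process for which both risk measures are exactly right.

Several earlier results are close to these. The classical characterizations of maximum likelihood estimators concern location or scale families (Teicher, 1961; Duerinckx, Ley and Swan, 2014). Among them, Buczolich and Székely (1989) ask when a weighted average of order statistics is the estimator of a location parameter. We assume no group structure and allow the risk measure to be any function of any number of parameters. Kou and Peng (2016) and Wang and Ziegel (2015) show that the mean and quantiles are essentially the only elicitable distortion risk measures. For loss functions that restriction disappears once auxiliary parameters are allowed (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Theorem 1 shows that for likelihoods it remains.

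Dimitriadis, Fissler and Ziegel (2022a, 2022b) characterize consistent M-estimators and show that they can miss the efficiency bound. They do not require the criterion to be a log-density. Newey and Steigerwald (1997), Fiorentini and Sentana (2019) and Battey and Reid (2024) find parameters that survive more restricted forms of misspecification. Giri and Zheng (2026) document the error in the ES implied by a fitted asymmetric Laplace density.

Section 2 gives definitions and two tools. Section 3 contains the classification theorems, and Section 4 treats dynamic models. Section 5 shows that a one-sided guarantee for ES is attainable, and Section 6 concludes. Proofs are in Appendix A.

## 2 Quasi-likelihoods for risk measures

### 2.1 Regular models

A model is a family $\mathcal M=\{P_\theta:\theta\in\Theta\}$ of distribution functions on $\mathbb R$, where $\Theta\subset\mathbb R^k$ is open. The densities are $p_\theta$, and $\ell_\theta=\log p_\theta$. A *test function* is a $C^\infty$ function with compact support. Primes denote derivatives in $y$, taken in the generalized sense when necessary. We write $1_v$ for the function $\mathbf 1\{y\le v\}$ and $\delta_v$ for the point mass at $v$.

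**Assumption 1 (Regularity).**

(A) $p_\theta(y)$ is positive and jointly continuous in $(\theta,y)$, and each $P_\theta$ has a finite mean.

(B) The map $\theta\mapsto p_\theta$ is continuously differentiable in $L^1$, with gradient $s_\theta p_\theta$. The $k$ components of the score $s_\theta$ are linearly independent.

(C) For every test function $\chi$, the map $\theta\mapsto\int\chi\ell_\theta$ is twice continuously differentiable.

(D) If $p_{\theta_n}\to p_\theta$ in $L^1$, then $\theta_n\to\theta$.

Part (C) asks for smoothness only after integration, so it permits kinks that move with the parameter. The normal, Student $t$, Hansen (1994) skew $t$ and asymmetric Laplace families are regular.

Let $K(F,P)=\int f\log(f/p)$. We call $\theta$ the *pseudo-true value* of $F$ if it is the unique minimizer of $K(F,P_\theta)$. Under standard conditions it is the limit of the maximum likelihood estimator (White, 1982).

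**Definition 1.** $\mathcal M$ is a *quasi-likelihood* for a functional $\Gamma$ if $\Gamma(P_\theta)=\Gamma(F)$ whenever $F=P_\theta+H$ has a positive density, $H$ is a test function, and $\theta$ is the pseudo-true value of $F$.

This is a weak requirement. It involves only distributions that agree with the fitted one outside a bounded set, so our negative results do not come from extreme tails. Nothing is lost by using the plug-in value $\Gamma(P_\theta)$: since $H=0$ is allowed, any function of $\theta$ that recovers $\Gamma(F)$ must equal it.

### 2.2 Existing quasi-likelihoods

An exponential family with sufficient statistics $\phi_1,\dots,\phi_k$ is a quasi-likelihood for every function of the moments $\mathbb E_F\phi_j(Y)$.

The other standard example is the asymmetric Laplace family

$$
p_{v,\sigma}(y)=\frac{\alpha(1-\alpha)}{\sigma}\exp\Big\{-\frac{\rho_\alpha(y-v)}{\sigma}\Big\},\qquad \rho_\alpha(x)=\alpha x+(-x)^+ . \tag{1}
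$$

Its expected log-likelihood is maximized at $v=\mathrm{VaR}_\alpha(F)$ and $\sigma=\mathbb E_F\rho_\alpha(Y-v)=\alpha\{\mu(F)-\mathrm{ES}_\alpha(F)\}$. Taylor (2019) sets $\sigma=-\alpha e$. Up to a constant, this gives

$$
-\log p_{v,\sigma}(y)=\underbrace{-\frac{(v-y)^+}{\alpha e}+\frac ve+\log(-e)-1}_{L_{FZ0}(y,v,e)}\;-\;\frac ye .
$$

The parameter $e$ therefore estimates $\mathrm{ES}_\alpha-\mu$. This equals ES under Taylor's assumption that returns have mean zero. It is not in general the ES of the fitted density.

### 2.3 Two tools

Define the score space and the space of perturbations that leave the likelihood equations unchanged:

$$
\mathcal S_\theta=\operatorname{span}\{1,s_{\theta,1},\dots,s_{\theta,k}\},\qquad
\mathcal N_\theta=\Big\{H\text{ a test function}:\int s_\theta H'=0\Big\}.
$$

The elements of $\mathcal S_\theta$ are locally integrable functions. Let $\mathcal S_\theta'$ be the space of their derivatives. By linear algebra, a generalized function annihilates $\mathcal N_\theta$ if and only if it lies in $\mathcal S_\theta'$. Equivalently, $\int uH'=0$ for all $H\in\mathcal N_\theta$ if and only if $u\in\mathcal S_\theta$. We refer to this as *duality*.

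**Proposition 1.** *Let $\mathcal M$ be regular. For each $\theta$ there are a norm on $\mathcal N_\theta$ and an open ball $\mathcal B_\theta$ around zero such that, for every $H\in\mathcal B_\theta$, $P_\theta+H$ has a positive density and pseudo-true value $\theta$.*

Hence any functional for which $\mathcal M$ is a quasi-likelihood is constant on $P_\theta+\mathcal B_\theta$. This forces particular functions into the score space. For VaR it gives $H(v)=0$ on $\mathcal N_\theta$, where $v=\mathrm{VaR}_\alpha(P_\theta)$, and so $1_v\in\mathcal S_\theta$.

The second tool restricts how score spaces at different parameter values fit together. A *score field* is a family $u_\theta\in\mathcal S_\theta$ such that $\int\chi u_\theta$ is continuously differentiable in $\theta$ for every test function $\chi$. We write $\equiv$ for equality up to a term that does not depend on $y$. A vector field $Z$ acts as the derivative $\sum_jZ_j\,\partial/\partial\theta_j$.

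**Proposition 2.** *Let $\mathcal M$ be regular. Each score field $u$ has a unique $C^1$ vector field $Z$ with $u_\theta\equiv Z(\theta)^\top s_\theta$. Let $\theta_t$ be an integral curve of $Z$.*

*(a) $\ell_{\theta_t}\equiv\ell_{\theta_0}+\int_0^tu_{\theta_r}\,dr$, as generalized functions.*

*(b) If $\tilde u$ is another score field, with vector field $\tilde Z$, then $Z\tilde u-\tilde Zu\in\mathcal S_\theta$. In particular it contains no point mass.*

*(c) If $\partial u_\theta/\partial\theta_j\in\mathcal S_\theta$ for all $j$ and $\theta$, then $\mathcal S_{\theta_t}$ does not depend on $t$.*

The ideas behind these tools are not new. Proposition 1 is the description of estimators by their level sets used in information geometry (Amari, 1985). The curves in Proposition 2(a) are of the kind that van der Laan and Gruber (2016) call universal least favorable submodels. Part (b) is the Frobenius condition, and plays the role that symmetry of the Hessian plays in Fissler and Ziegel (2016). Part (c) adapts the constancy of tangent spaces along directions of relative nullity, a notion due to Chern and Kuiper (1952).

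## 3 Which risk measures have a quasi-likelihood?

### 3.1 Weighted averages of quantiles

An *L-functional* has the form

$$
\Gamma(F)=\int_0^1F^{-1}(a)\,\pi(da),
$$

where $\pi$ is a signed Radon measure on $(0,1)$. It is a *distortion risk measure* when $\pi$ is a probability measure. Examples include VaR, ES, range VaR and spectral risk measures. Signed weights add the interquartile range and the Gini mean difference.

Let $\mathcal L(\mathcal M)$ be the vector space of L-functionals that converge absolutely on $\mathcal M$ and for which $\mathcal M$ is a quasi-likelihood.

**Theorem 1 (L-functionals).** *If $\mathcal M$ is regular, then $\mathcal L(\mathcal M)$ is one of*

$$
\{0\},\qquad \operatorname{span}\{\mu\},\qquad \operatorname{span}\{\mathrm{VaR}_\alpha\},\qquad \operatorname{span}\{\mathrm{VaR}_\alpha,\ \mathrm{ES}_\alpha-\mu\}
$$

*for some $\alpha\in(0,1)$. All four cases occur. The last occurs only if every member of $\mathcal M$ has the form (1).*

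*In particular, a distortion risk measure has a regular quasi-likelihood if and only if it is the mean or a single quantile.*

No smoothness of $\pi$ is assumed. The first step of the proof shows that the model must reproduce the quantile at every level near which $\pi$ is not uniform. Proposition 2(b) then allows at most one such level.

### 3.2 VaR together with a second risk measure

Call $\Gamma$ *monotone* if $F\ge G$ everywhere implies $\Gamma(F)\le\Gamma(G)$. The next result assumes nothing else about $\Gamma$.

**Theorem 2 (Exclusion).** *Let $\mathcal M$ be a regular quasi-likelihood for $\mathrm{VaR}_\alpha$. The following statements hold for all $\theta$ in a dense subset of $\Theta$, with $v=\mathrm{VaR}_\alpha(P_\theta)$.*

*(a) For every test function $H_0$ with $H_0(v)=0$ there is $H\in\mathcal N_\theta$ with $H\ge H_0$.*

*(b) For every $R$ there are distributions $F$, with $f/p_\theta$ uniformly as close to one as desired, that have pseudo-true value $\theta$ and satisfy*

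$$
F\ge P_\theta\ \text{ on }\mathbb R,\qquad F>P_\theta\ \text{ on }[-R,R]\setminus\{v\}.
$$

*(c) Suppose that $\mathcal M$ is also a quasi-likelihood for a monotone functional $\Gamma$. Then for every test function $H_0$ with $H_0(v)=0$, we have $\Gamma(P_\theta+\epsilon H_0)=\Gamma(P_\theta)$ for all sufficiently small $|\epsilon|$.*

Part (c) says that $\Gamma$ cannot react to a small perturbation that leaves VaR unchanged. Part (b) shows that the errors can all be on the optimistic side.

The theorem also applies when only the second risk measure is of interest. Consider measures that depend only on the tail below VaR, as in Liu and Wang (2021).

**Corollary 1 (Tail risk measures).** *Let $\mathcal M$ be regular. Suppose that at every $F=P_\theta+H_0$ with a positive density, where $H_0$ is a test function, there is a nonnegative Radon measure $m_F$ such that*

$$
\frac{d}{d\epsilon}\Gamma(F+\epsilon H)\Big|_{\epsilon=0}=-\int H\,dm_F\quad\text{for all test functions }H. \tag{2}
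$$

*Suppose also that the support of $m_F$ has $\mathrm{VaR}_\alpha(F)$ as its largest point and contains another point. Then $\mathcal M$ is not a quasi-likelihood for $\Gamma$.*

For ES, $m_F$ has density $\alpha^{-1}\mathbf 1\{y\le\mathrm{VaR}_\alpha(F)\}$. For an expectile of the tail distribution, the density is a positive step function on the same half-line.

### 3.3 Optimized certainty equivalents

Let $U:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $U'(-\infty)>1>U'(\infty)$. The optimized certainty equivalent of Ben-Tal and Teboulle (2007) is

$$
\Gamma_U(F)=\max_v\,\{v+\mathbb E_FU(Y-v)\}. \tag{3}
$$

The choice $U(x)=\min(x,0)/\alpha$ gives ES (Rockafellar and Uryasev, 2002), and $U(x)=1-e^{-x}$ gives the entropic risk measure. Each $\Gamma_U$ is jointly elicitable with the maximizer in (3) (Frongillo and Kash, 2021).

Call a model *$U$-integrable* if $\mathbb E_\theta U(Y-v)$ is finite and continuous in $\theta$ for each $v$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

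**Theorem 3 (Certainty equivalents).** *$\Gamma_U$ has a regular, $U$-integrable quasi-likelihood if and only if $U$ is an exponential polynomial.*

In that case $\Gamma_U$ is a function of finitely many moments, and an exponential family estimates it. So in this class, joint elicitability adds nothing to what exponential families already provide. For example, smoothing the kink of ES to $U(x)=-\alpha^{-1}h\log(1+e^{-x/h})$ does not help for any bandwidth $h>0$.

## 4 Dynamic models for ES and VaR

The static failures carry over directly to scale models. Let $\mathcal M$ be regular and closed under rescaling. By Theorem 1 there is an $F$ whose pseudo-true distribution $P$ has the wrong ES. Let $Y_t=\sigma_t\eta_t$, where $\sigma_t>0$ is predictable and $\eta_t\sim F$ is independent of the past. At every date, the member of $\mathcal M$ with the highest conditional expected log-likelihood is $P(\cdot/\sigma_t)$. If a dynamic specification takes its conditional distributions from $\mathcal M$ and contains this sequence, its expected log-likelihood is maximized there. Its limiting ES forecast then has error $\sigma_t\{\mathrm{ES}_\alpha(P)-\mathrm{ES}_\alpha(F)\}$.

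This leaves open whether restrictions across dates, or suitable dynamics for the shape of the density, could restore robustness. Let $X_t$ be the information used to forecast $Y_t$. It takes values in a separable metric space and may include the whole past. Consider a semiparametric model

$$
(\mathrm{VaR}_t,\mathrm{ES}_t)=\big(v(X_t,\beta),\,e(X_t,\beta)\big),
$$

with $v$ and $e$ continuously differentiable in $\beta$. A *completion* is a family of conditional densities $p_\theta(y\mid x)$ with this VaR and ES. Here $\theta=(\beta,\nu)$ ranges over an open subset of $\mathbb R^k$, and $\nu$ collects any further parameters.

**Assumption 2.**

(A) For each $x$, the family $p_\theta(\cdot\mid x)$ satisfies Assumption 1(A) and is continuously differentiable in $L^1$, with score $s_\theta(x,y)$. For each $\theta$, the density and its gradient are $L^1$-continuous in $x$.

(B) For each $\theta$ there is a stationary ergodic process $(X_t,Y_t)$ in which $Y_t$ has density $p_\theta(\cdot\mid X_t)$ given $X_t$ and all earlier pairs. The law of $X_t$ has full support. The information matrix $I_\theta=\mathbb E_\theta[s_\theta s_\theta^\top]$ is finite, positive definite and continuous in $\theta$.

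(C) Under that process the maximum likelihood estimator satisfies

$$
\sqrt T(\hat\theta_T-\theta)=I_\theta^{-1}T^{-1/2}\sum_{t=1}^Ts_\theta(X_t,Y_t)+o_p(1).
$$

Let $g(x,y)$ be bounded and have conditional mean zero. Multiplying the law of the sample by $\prod_{t\le T}\{1+T^{-1/2}g(X_t,Y_t)\}$ changes the conditional densities to

$$
p_\theta(y\mid x)\,\{1+T^{-1/2}g(x,y)\}. \tag{4}
$$

**Theorem 4 (Dynamic models).** *Let a completion satisfy Assumption 2. Suppose that $\nabla_\beta v(x_0,\beta_0)$ and $\nabla_\beta e(x_0,\beta_0)$ are linearly independent for some $x_0$ and $\theta_0=(\beta_0,\nu_0)$.*

*(a) There are $\theta=(\beta,\nu)$, arbitrarily close to $\theta_0$, and a bounded $g$ with the following properties. The densities (4) have VaR and ES exactly equal to $v(x,\beta)$ and $e(x,\beta)$ for all $x$. Under (4), $\sqrt T(\hat\beta_T-\beta)$ converges to a normal distribution with nonzero mean.*

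*(b) If every $p_\theta(\cdot\mid x)$ has mean zero and $v(x_0,\beta_0)\ne0$, then $\theta$ and $g$ can be chosen so that the densities (4) also have mean zero.*

Rescaling $g$ makes the bias an arbitrarily large multiple of the standard error. The FZ0 estimator has no such bias when its usual linear expansion holds. Its score is a combination of $1$, $1_v$ and $(v-y)^+$, and all three are conditionally orthogonal to $g$.

The rank condition holds whenever $(v,e)=(a,b)\kappa_t$ with $a$ and $b$ free, as in the GARCH-FZ model of Patton, Ziegel and Chen (2019). Their score-driven recursions contain an indicator and are not differentiable in $\beta$, so Theorem 4 does not cover them. The one-factor versions fall under the scale argument above. Taylor's criterion is not a completion, because $e$ is not the ES of its density.

## 5 A conservative likelihood

By Theorem 2(b), a regular likelihood that is consistent for VaR sometimes reports an ES that is too mild. If consistency for VaR is given up, this can be prevented with two parameters.

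Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $c>0$ be the unique solution of $c\,\Phi(c)/\phi(c)=\alpha/(1-\alpha)$. Define

$$
p_{v,\sigma}(y)\propto\exp\Big\{-c\,\frac{y-v}{\sigma}-\frac{\{(v-y)^+\}^2}{2\sigma^2}\Big\}. \tag{5}
$$

**Proposition 3.** *Let $F$ have a positive density and finite variance, and let $P_{v,\sigma}$ maximize the expected log-likelihood in (5). Then*

$$
\mathrm{ES}_\alpha(F)-\mathrm{ES}_\alpha(P_{v,\sigma})=\frac1\alpha\int_{\mathrm{VaR}_\alpha(F)}^{v}\{F(y)-\alpha\}\,dy\ \ge\ 0 .
$$

The fitted ES is never too mild, and for bounded densities its error is of second order in the error of the fitted VaR. The VaR error itself need not be small. The same one-sided identity underlies the backtest of Acerbi and Székely (2019). A nonparametric counterpart is the log-concave projection, which dominates the true distribution in convex order (Dümbgen, Samworth and Schuhmacher, 2011).

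## 6 Conclusion

Auxiliary parameters greatly enlarge the set of risk measures that a loss function can estimate. In the classes studied here they do little for regular likelihoods. The surviving cases are functions of finitely many moments, single quantiles, and the two parameters of the asymmetric Laplace density. For ES, the robustness of the FZ0 estimator cannot be reproduced by any regular density model, however flexible.

We have not treated infinite-dimensional models or densities with jumps, and we have not measured the size of the bias in data. Nor have we classified all coherent risk measures. Expectiles have a quasi-likelihood, the asymmetric normal location family, while measures such as entropic VaR lie outside our three classes.

## Appendix A: Proofs

Two facts are used throughout. First, the gradient of $\int\chi\ell_\theta$ is $\int\chi s_\theta$. Indeed, $\ell_{\tilde\theta}-\ell_\theta=(p_{\tilde\theta}-p_\theta)/\bar p$ with $\bar p$ between the two densities, and $\bar p\to p_\theta$ uniformly on compact sets as $\tilde\theta\to\theta$.

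Second, $P_\theta(y)$ is jointly $C^1$, so each quantile $q_a(\theta)=P_\theta^{-1}(a)$ is $C^1$. If $u\equiv Z^\top s_\theta$, then

$$
Zq_a=-\frac{\operatorname{Cov}_\theta\big(u(Y),\mathbf 1\{Y\le q_a\}\big)}{p_\theta(q_a)}. \tag{6}
$$

**Proof of Proposition 1.** By Assumptions 1(B) and 1(D) there are $r,c_1,c_2>0$ such that the closed ball of radius $r$ around $\theta$ lies in $\Theta$ and

$$
\|p_{\tilde\theta}-p_\theta\|_1\ge
\begin{cases}c_1|\tilde\theta-\theta|&\text{if }|\tilde\theta-\theta|\le r,\\ c_2&\text{otherwise.}\end{cases}
$$

For $H\in\mathcal N_\theta$ put

$$
\|H\|=\sup_y\frac{|H'(y)|}{p_\theta(y)}+\sup_{0<|\tilde\theta-\theta|\le r}\frac{\big|\int(\ell_{\tilde\theta}-\ell_\theta)H'\big|}{|\tilde\theta-\theta|^2}.
$$

This is finite by Assumption 1(C), because the first-order term vanishes.

Let $\|H\|<\delta<1$ and $F=P_\theta+H$. Then $f>0$, $\|f-p_\theta\|_1\le\delta$ and $K(F,P_\theta)\le\delta^2$. For $|\tilde\theta-\theta|\le r$, Pinsker's inequality gives

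$$
K(F,P_{\tilde\theta})-K(F,P_\theta)=K(P_\theta,P_{\tilde\theta})-\int(\ell_{\tilde\theta}-\ell_\theta)H'\ \ge\ (c_1^2/2-\delta)\,|\tilde\theta-\theta|^2 .
$$

For all other $\tilde\theta$ and $\delta<c_2$, it gives $K(F,P_{\tilde\theta})\ge(c_2-\delta)^2/2$. So $\theta$ is the unique minimizer when $\delta$ is small. ∎

**Proof of Proposition 2.** The scores have mean zero, so they are linearly independent modulo constants. Near any parameter value we can therefore choose test functions $\chi_1,\dots,\chi_k$ with zero integral such that the $C^1$ matrix $\big(\int\chi_is_{\theta,j}\big)$ is invertible. Solving $\int\chi_iu_\theta=\sum_jZ_j\int\chi_is_{\theta,j}$ shows that $Z$ is unique and $C^1$.

Let $\chi$ be any test function with zero integral, and put $L(\theta)=\int\chi\ell_\theta$. Then $\int\chi u_\theta=ZL$. Integrating along the curve gives (a).

Since $L$ is $C^2$, we have $Z\tilde ZL-\tilde ZZL=[Z,\tilde Z]L$, where $[Z,\tilde Z]$ is the Lie bracket. Thus $Z\tilde u-\tilde Zu\equiv[Z,\tilde Z]^\top s_\theta$, which is (b).

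Under the hypothesis of (c),

$$
Z(\partial_jL)=\partial_j(ZL)-(\partial_jZ)L=\sum_iC_{ji}(\theta)\,\partial_iL .
$$

The matrix $C$ does not depend on $\chi$, and it is continuous by the argument of the first paragraph. So $\nabla L(\theta_t)$ solves a linear differential equation, and $\nabla L(\theta_t)=A_t\nabla L(\theta_0)$ for an invertible matrix $A_t$ that does not depend on $\chi$. Hence $s_{\theta_t}\equiv A_ts_{\theta_0}$. ∎

**Proof of Theorem 1.** Let $\Gamma\in\mathcal L(\mathcal M)$ have weight measure $\pi$. Call $a\in(0,1)$ a *knot* if there is no neighborhood of $a$ on which $\pi$ is a constant multiple of Lebesgue measure.

*Step 1: if $a$ is a knot, then $1_{q_a(\theta)}\in\mathcal S_\theta$ for every $\theta$.*

Let $F$ have a positive continuous density and let $H$ be a test function. The derivative of $(F+\epsilon H)^{-1}$ at $\epsilon=0$ is $-(H/f)\circ F^{-1}$. The difference quotients are bounded and vanish outside a compact subset of $(0,1)$. So (2) holds with the signed measure $m_F$ defined by

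$$
\int_Bf\,dm_F=\pi(F(B))\quad\text{for bounded Borel sets }B. \tag{7}
$$

Fix $\theta$ and write $P=P_\theta$. Since $\Gamma$ is constant on $P+\mathcal B_\theta$ and $\mathcal B_\theta$ is open, duality gives

$$
m_F\in\mathcal S_\theta'\quad\text{for all }F\in P+\mathcal B_\theta. \tag{8}
$$

Suppose $1_q\notin\mathcal S_\theta$, where $q=q_a(\theta)$. The spaces of elements of $\mathcal S_\theta'$ supported in $[q-r,q+r]$ are finite-dimensional and shrink as $r\downarrow0$, so they stabilize. An element supported at $q$ is the derivative of a function that is constant on each side of $q$. It must be zero, because $1_q\notin\mathcal S_\theta$. Hence there is an interval $I=(q-r,q+r)$ whose closure supports no nonzero element of $\mathcal S_\theta'$.

It follows that $H\mapsto\int s_\theta H'$ maps the test functions supported outside $\bar I$ onto $\mathbb R^k$. Therefore every test function agrees on $I$ with some element of $\mathcal N_\theta$.

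First take $H\in\mathcal N_\theta$ equal to one on $I$, and let $F=P+\epsilon H$. By (7) and (8), the translates $\pi(\cdot+\epsilon)$, restricted to $P(I)$, lie in one finite-dimensional space for all small $\epsilon$. That space also contains their averages against smooth kernels in $\epsilon$. These averages have smooth densities and converge to $\pi$ as the kernel concentrates. The smooth elements form a subspace, which is closed because the dimension is finite. So $\pi$ has a smooth density $J$ on $P(I)$.

Next take $H\in\mathcal N_\theta$ whose restriction to $I$ is an arbitrary test function supported in $I$. On $I$, the measure $m_{P+\epsilon H}$ has density $J(P+\epsilon H)$. Differentiating in $\epsilon$ shows that all the functions $J'(P)H$ on $I$ lie in one finite-dimensional space. This forces $J'=0$ on $P(I)$, so $a$ is not a knot.

*Step 2: there is at most one knot.*

For a knot $a$, let $Z_a$ be the vector field of the score field $1_{q_a(\theta)}$. If $a<b$ are both knots, Proposition 2(b) gives

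$$
(Z_aq_b)\,\delta_{q_b}-(Z_bq_a)\,\delta_{q_a}\in\mathcal S_\theta .
$$

By (6), $Z_aq_b=-a(1-b)/p_\theta(q_b)\ne0$, a contradiction.

If there is no knot, $\Gamma$ is a multiple of $\mu$. Otherwise call the knot $\alpha$. Then

$$
\Gamma=c_0\mathrm{VaR}_\alpha+c_1\mathrm{ES}_\alpha+c_2\,\mu
$$

for some constants. Write $v=q_\alpha(\theta)$, and assume in Steps 3 and 4 that $(c_1,c_2)\ne(0,0)$.

*Step 3: $c_2=-c_1$.*

Put $d_-=-(c_1/\alpha+c_2)$ and $d_+=c_2$. Taking $F=P_\theta$ in (8) and subtracting a multiple of $1_v$ shows that

$$
u_\theta=d_-(v-y)^++d_+(y-v)^+
$$

is a score field. Let $Z$ be its vector field. The derivative $Z_\alpha u$ is a step function, while $Z1_v=(Zv)\delta_v$. By Proposition 2(b), $Zv=0$ everywhere.

So $v$ is constant along the integral curve of $Z$ through $\theta$. By Proposition 2(a), the densities on that curve are proportional to $p_\theta e^{tu_\theta}$. Each of them gives mass $\alpha$ to $(-\infty,v]$. Hence, for all $t$ near zero,

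$$
\mathbb E_\theta\big[e^{td_-(v-Y)}\mid Y\le v\big]=\mathbb E_\theta\big[e^{td_+(Y-v)}\mid Y>v\big]<\infty .
$$

The two conditional laws in this display are therefore equal. In particular $d_-$ and $d_+$ are nonzero and have the same sign. Equating the two densities gives

$$
\frac{p_\theta(v-x/|d_-|)}{\alpha|d_-|}=\frac{p_\theta(v+x/|d_+|)}{(1-\alpha)|d_+|},\qquad x\ge0 .
$$

At $x=0$ we obtain $\alpha d_-=(1-\alpha)d_+$, which is $c_2=-c_1$. After rescaling $x$, the identity becomes

$$
\ell_\theta(v-\alpha x)=\ell_\theta\big(v+(1-\alpha)x\big),\qquad x\ge0,\ \theta\in\Theta. \tag{9}
$$

*Step 4: every $P_\theta$ has the form (1).*

Follow the integral curve $\theta_t$ of $Z_\alpha$ through $\theta$. By (6), $w=q_\alpha(\theta_t)$ moves strictly monotonically through a neighborhood of $v$. By Proposition 2(a), $\ell_{\theta_t}-\ell_\theta$ is constant on each side of the interval between $v$ and $w$.

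Fix $x_0>0$. Applying (9) at $\theta_t$ shows that, for $(w,x)$ near $(v,x_0)$,

$$
\ell_\theta(w-\alpha x)-\ell_\theta\big(w+(1-\alpha)x\big)
$$

depends on $w$ only. Differentiate in $x$ in the generalized sense, and use $y_1=w-\alpha x$ and $y_2=w+(1-\alpha)x$ as coordinates. This gives $\alpha\ell_\theta'(y_1)+(1-\alpha)\ell_\theta'(y_2)=0$ on a rectangle, so both terms are constant there.

Since $x_0$ was arbitrary, $\ell_\theta$ is affine on each side of $v$, with slopes $(1-\alpha)/\sigma$ and $-\alpha/\sigma$. Integrability gives $\sigma>0$, so $P_\theta$ has the form (1).

The curve $\theta_t$ moves the location and preserves the slopes. A pseudo-true value therefore satisfies the first-order condition for location, $F(v)=\alpha$. Thus $\mathrm{VaR}_\alpha\in\mathcal L(\mathcal M)$, and then $\mathrm{ES}_\alpha-\mu\in\mathcal L(\mathcal M)$ by linearity.

*Step 5: the four cases.*

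Every element of $\mathcal L(\mathcal M)$ lies in $\operatorname{span}\{\mu\}$ or in one of the spaces $\operatorname{span}\{\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha-\mu\}$. A sum of nonzero elements from two different such spaces lies in none of them, since it has two knots or violates $c_2=-c_1$. So $\mathcal L(\mathcal M)$ is contained in one of these spaces, and Step 4 leaves only the four listed cases.

They are attained by the following families:

- The Student $t_3$ location family gives $\{0\}$. Its score is bounded and continuous, so $\mathcal S_\theta$ contains neither $y$ nor an indicator.
- The normal location family gives $\operatorname{span}\{\mu\}$.
- Family (1) with $\sigma$ fixed gives $\operatorname{span}\{\mathrm{VaR}_\alpha\}$.
- Family (1) with $\sigma$ free gives the last case.

Finally, the weights of $\mathrm{ES}_\alpha-\mu$ have opposite signs on the two sides of $\alpha$. This gives the statement about distortion risk measures. ∎

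**Proof of Theorem 2.** We use only the fact that $1_{v(\theta)}\in\mathcal S_\theta$ for all $\theta$, where $v=q_\alpha$. Let $\varphi_t$ be the local flow of the corresponding vector field. It is $C^1$ and has an invertible Jacobian. Fix $\theta_0$, and put $\theta_t=\varphi_t(\theta_0)$ and $w_t=v(\theta_t)$. By (6), $\dot w_t<0$.

For a test function $\chi$ with zero integral, Proposition 2(a) gives

$$
\int\chi\,\ell_{\varphi_t(\theta)}=\int\chi\,\ell_\theta+\int_0^t\int_{-\infty}^{v(\varphi_r(\theta))}\chi(y)\,dy\,dr .
$$

Differentiate at $\theta_0$ in a direction $a\in\mathbb R^k$, write $a_t=D\varphi_t(\theta_0)a$, and substitute $y=w_r$ in the last term. For small $t>0$ this yields

$$
a_t^\top s_{\theta_t}\equiv a^\top s_{\theta_0}+b_a(y)\,\mathbf 1\{w_t<y<w_0\},\qquad b_a(w_r)=\frac{a_r^\top\nabla v(\theta_r)}{|\dot w_r|}. \tag{10}
$$

The function $b_a$ is continuous on $[w_t,w_0]$.

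There are arbitrarily small $t>0$ for which $w_t$ is a Lebesgue point of $s_{\theta_0}$. It suffices to prove the claims at $\theta=\theta_t$ for such a $t$. Write $v=w_t$, and let

$$
\mathcal S^0=\{z^\top s_\theta:\ z^\top\nabla v(\theta)=0\}.
$$

By (6), each $s\in\mathcal S^0$ has conditional mean zero on both sides of $v$, and $\mathcal S_\theta$ is spanned by $\mathcal S^0$, $1$ and $1_v$. For such an $s$, the function $b_a$ in (10) vanishes at $v$. Hence $v$ is a Lebesgue point of $s$.

Suppose that $s\in\mathcal S^0$ is nondecreasing on each side of $v$. The zero conditional means imply $s(v-)\ge0\ge s(v+)$. At a Lebesgue point these limits agree, so both are zero. Then $s\le0$ on the left and $s\ge0$ on the right. Using the conditional means again gives $s=0$.

Now consider the linear forms $s\mapsto\int sG'$ on $\mathcal S^0$, where $G\ge0$ is a test function supported away from $v$. They form a convex cone. If this cone were not the whole dual space, some nonzero $s\in\mathcal S^0$ would satisfy $\int sG'\le0$ for all such $G$. That $s$ would be nondecreasing on each side of $v$, which we have excluded.

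So, given $H_0$, we can choose $G\ge0$ with $\int s\,(H_0+G)'=0$ for all $s\in\mathcal S^0$. Since $(H_0+G)(v)=0$, the function $H=H_0+G$ lies in $\mathcal N_\theta$. This proves (a).

For (b), take $H_0\ge0$ vanishing at $v$ and positive on $[-R,R]\setminus\{v\}$. Let $F=P_\theta+\epsilon H$ with $\epsilon>0$ small, and apply Proposition 1.

For (c), apply (a) to $H_0$ and $-H_0$ to find $H_1\le H_0\le H_2$ with $H_1,H_2\in\mathcal N_\theta$. By monotonicity, $\Gamma(P_\theta+\epsilon H_0)$ lies between $\Gamma(P_\theta+\epsilon H_1)$ and $\Gamma(P_\theta+\epsilon H_2)$. Both equal $\Gamma(P_\theta)$ for small $|\epsilon|$. ∎

**Proof of Corollary 1.** Suppose that $\mathcal M$ is a quasi-likelihood for $\Gamma$. As in (8), $m_F\in\mathcal S_\theta'$ for all $F\in P_\theta+\mathcal B_\theta$. Measures whose supports have distinct largest points are linearly independent. So $\mathrm{VaR}_\alpha$ takes at most $k$ values on $P_\theta+\mathcal B_\theta$. It is continuous along segments, and is therefore constant. By duality, $1_{v(\theta)}\in\mathcal S_\theta$ for every $\theta$.

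The proof of Theorem 2 now applies. At a suitable $\theta$ it gives $H\in\mathcal N_\theta$ that is nonnegative, and positive at a point of the support of $m_{P_\theta}$ other than $v$. Then $\int H\,dm_{P_\theta}>0$, which contradicts $m_{P_\theta}\in\mathcal S_\theta'$. ∎

**Proof of Theorem 3.** *Sufficiency.* If $U$ is an exponential polynomial, its translates and the constants span a finite-dimensional space. Let $1,\phi_1,\dots,\phi_k$ be a basis. The $\phi_j$ grow at most exponentially, so

$$
p_\theta(y)\propto\exp\{\theta^\top\phi(y)-e^{y^2}\},\qquad\theta\in\mathbb R^k,
$$

is regular and $U$-integrable. A pseudo-true distribution reproduces each $\mathbb E_F\phi_j(Y)$. It therefore reproduces $\mathbb E_FU(Y-v)$ for every $v$, and hence $\Gamma_U(F)$.

*Necessity.* Write $U_v=U(\cdot-v)$. For a positive density, the objective in (3) is strictly concave and differentiable in $v$. Its unique maximizer solves $\mathbb E_FU_v'(Y)=1$. Let $v(\theta)$ be the maximizer for $P_\theta$. It is continuous in $\theta$, because the concave objectives are pointwise continuous in $\theta$.

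For $H\in\mathcal B_\theta$ and $v=v(\theta)$,

$$
\Gamma_U(P_\theta)=\Gamma_U(P_\theta\pm H)\ \ge\ \Gamma_U(P_\theta)\pm\int U_vH' .
$$

Thus $\int U_vH'=0$ and equality holds. So $v$ is also the maximizer for $P_\theta+H$, which gives $\int U_v'H'=0$. By duality,

$$
U_{v(\theta)}\in\mathcal S_\theta\quad\text{and}\quad U'_{v(\theta)}\in\mathcal S_\theta\qquad\text{for all }\theta. \tag{11}
$$

Suppose that $U$ is not an exponential polynomial. Then its generalized derivatives are linearly independent.

We first find an open set on which $v(\theta)$ is $C^1$. Let $n$ be the largest integer such that $U_{v(\theta)},\dots,U^{(n)}_{v(\theta)}$ lie in $\mathcal S_\theta$ for all $\theta$. Then $1\le n\le k$. Choose $\theta_0$ with $U^{(n+1)}_{v(\theta_0)}\notin\mathcal S_{\theta_0}$, and a test function $\chi$ that annihilates $\mathcal S_{\theta_0}$ but not $U^{(n+1)}_{v(\theta_0)}$. With $\chi_1,\dots,\chi_k$ as in the proof of Proposition 2, there are $C^1$ coefficients $c_i(\theta)$, vanishing at $\theta_0$, such that $\chi_\theta=\chi-\sum_ic_i(\theta)\chi_i$ annihilates $\mathcal S_\theta$. The continuous function $w=v(\theta)$ solves

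$$
\langle U^{(n)}_w,\chi_\theta\rangle=0 .
$$

The left side is $C^1$ in $(\theta,w)$ and has a nonzero $w$-derivative at $(\theta_0,v(\theta_0))$. By the implicit function theorem, $v$ is $C^1$ near $\theta_0$.

On that neighborhood $u_\theta=U_{v(\theta)}$ is a score field. By (11), its partial derivatives $-(\partial_jv)U'_{v}$ lie in $\mathcal S_\theta$. By Proposition 2(c), the score space is constant along the integral curve $\theta_t$. Hence

$$
U_{v(\theta_t)}\in\mathcal S_{\theta_0}\quad\text{for all small }t. \tag{12}
$$

Suppose that $v(\theta_t)$ were a constant $v$. Then $p_{\theta_t}\propto p_{\theta_0}e^{tU_v}$, and $\mathbb E_{\theta_t}U_v'=1$ would give $\operatorname{Cov}_{\theta_0}(U_v',e^{tU_v})=0$. For $t>0$ the first function is nonincreasing, the second is nondecreasing, and neither is constant. The density is positive, so this covariance is strictly negative.

Therefore $v(\theta_t)$ covers an interval. By (12), the translates $U_w$ for $w$ in that interval lie in $\mathcal S_{\theta_0}$. Differentiating repeatedly in $w$, as in the classical argument for translation-invariant spaces (Anselone and Korevaar, 1964), puts every derivative of $U_w$ in this finite-dimensional space. This contradicts their linear independence. ∎

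**Proof of Theorem 4.** For part (a) let $\mathcal V(v)=\operatorname{span}\{1,1_v,(v-y)^+\}$. For part (b) add the function $y$ to this span. Call a bounded $g$ *neutral* at $\theta$ if, for every $x$, $g(x,\cdot)$ is orthogonal to $\mathcal V(v(x,\beta))$ under $p_\theta(\cdot\mid x)$. A neutral $g$ leaves the conditional VaR and ES in (4) unchanged, and in part (b) also the mean.

By the ergodic theorem, the log-likelihood ratio of (4) is

$$
T^{-1/2}\sum_{t\le T}g(X_t,Y_t)-\tfrac12\mathbb E_\theta g^2+o_p(1).
$$

We apply the central limit theorem for square-integrable stationary ergodic martingale differences (Billingsley, 1961) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Under (4),

$$
\sqrt T(\hat\theta_T-\theta)\ \xrightarrow{d}\ N\big(I_\theta^{-1}\mathbb E_\theta[s_\theta g],\ I_\theta^{-1}\big).
$$

Suppose, for a contradiction, that the $\beta$-components of this mean vanish for every $\theta$ near $\theta_0$ and every neutral $g$.

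*Step 1: each $\beta$-component $u$ of $I_\theta^{-1}s_\theta$ satisfies $u(x,\cdot)\in\mathcal V(v(x,\beta))$ for all $x$.*

Let $\omega=(1+|y|+|u|)^{-1}$. For each $x$, let $\varepsilon(x,\cdot)$ be the residual from the least-squares regression of $u(x,\cdot)$ on $\mathcal V(v(x,\beta))$ under the measure $\omega\,p_\theta(y\mid x)\,dy$. The required moments are finite. Also $|\omega\varepsilon|\le C(x)$ for a finite positive measurable function $C$, built from $v$ and the regression coefficients.

Then $g=\omega\varepsilon/C$ is neutral, and

$$
0=\mathbb E_\theta[ug]=\mathbb E_\theta[\omega\varepsilon^2/C].
$$

This proves the claim for almost every $x$, and so on a dense set. If $x_n\to x$, Assumption 2(A) gives $v(x_n,\beta)\to v(x,\beta)$, and $u(x_n,\cdot)\to u(x,\cdot)$ almost everywhere along a subsequence. Being affine, or constant, on one side of VaR is preserved in such limits. So the claim holds for all $x$.

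*Step 2: a curve that changes ES and fixes VaR at $x_0$.*

The $\beta\beta$-block of $I_\theta^{-1}$ is invertible. By the rank condition, there is a continuous vector field near $\theta_0$ of the form $Z(\theta)=I_\theta^{-1}(\zeta(\theta),0)$ such that

$$
Zv(x_0,\cdot)=0,\qquad Ze(x_0,\cdot)=1 .
$$

By Peano's theorem it has an integral curve $\theta_t$ through $\theta_0$. From now on we condition on $x_0$ and write $v=v(x_0,\beta_0)$.

By Step 1, $Z^\top s_{\theta_t}$ lies in the fixed space $\mathcal V(v)$. Integrating against test functions that annihilate this space shows that $\ell_{\theta_t}-\ell_{\theta_0}\in\mathcal V(v)$. This difference is continuous in $y$, so the coefficient of $1_v$ is zero. Thus

$$
p_{\theta_t}(y)\propto p_{\theta_0}(y)\exp\{\tau_-(v-y)^++\tau_+(y-v)^+\}, \tag{13}
$$

where $\tau_\pm$ depend on $t$, and $\tau_+=0$ in part (a).

Define

$$
M_-(\tau)=\mathbb E_{\theta_0}\big[e^{\tau(v-Y)}\mid Y\le v\big],\qquad M_+(\tau)=\mathbb E_{\theta_0}\big[e^{\tau(Y-v)}\mid Y>v\big].
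$$

Both are strictly increasing where finite, are analytic with positive derivative in the interior of their domains, and tend to zero as $\tau\to-\infty$. Since VaR stays at $v$, $M_-(\tau_-)$ and $M_+(\tau_+)$ have a common value $r_t$, and this value determines the density (13).

*Step 3: the contradiction.*

In part (a), $r_t=M_+(0)=1$. So the density does not change with $t$, although its ES does.

In part (b), different values of $t$ give different values of ES, so $r_t$ takes uncountably many values. For $0<r<\sup_tr_t$, the density (13) with $\tau_\pm=M_\pm^{-1}(r)$ has mean

$$
v-\alpha\frac{M_-'(\tau_-)}{M_-(\tau_-)}+(1-\alpha)\frac{M_+'(\tau_+)}{M_+(\tau_+)} .
$$

This is analytic in $r$ and has uncountably many zeros, so it vanishes identically. As $r\downarrow0$, both $\tau_\pm$ tend to $-\infty$. Both ratios then tend to zero, because $p_{\theta_0}$ is positive near $v$. Hence $v=0$, contrary to assumption. ∎

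**Proof of Proposition 3.** Take $v=0$ and $\sigma=1$. The unnormalized masses of (5) to the left and right of zero are $\Phi(c)/\phi(c)$ and $1/c$, so zero is the $\alpha$-quantile. The derivative of the log-density is $(-y)^+-c$, which has mean zero. By (3), therefore,

$$
\mathrm{ES}_\alpha(P_{v,\sigma})=v-c\sigma/\alpha .
$$

The first-order condition for $v$ under $F$ is $\mathbb E_F(v-Y)^+=c\sigma$. So $\mathrm{ES}_\alpha(P_{v,\sigma})=\Psi(v)$, where

$$
\Psi(w)=w-\alpha^{-1}\mathbb E_F(w-Y)^+ .
$$

The result follows from $\Psi(\mathrm{VaR}_\alpha(F))=\mathrm{ES}_\alpha(F)$ and $\Psi'=1-F/\alpha$. ∎
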